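\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\scprd}[1]{\langle #1 \rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}{\operatorname{av}_{\theta}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

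\title{Weak and strong input-to-state stability under nonlinear damping: exact criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
We consider contraction semigroups on Hilbert spaces that are damped, through a bounded collocated control operator, by a globally Lipschitz function $g$ with $sg(s)>0$ for $s\ne0$, acting pointwise. For integrable disturbances, we determine the functions $g$ that stabilize every detectable plant with compact resolvent. Strong input-to-state stability holds for all these plants if and only if $g$ is monotone. For odd $g$, weak input-to-state stability holds for all these plants if and only if there is a $C$ with $|g(r)|\le C|g(s)|$ whenever $s/r\ge C$. We also show that, for the class of odd functions with the latter property, the closed symmetric sets that can be allowed as imaginary spectrum without any compactness are exactly the sets of extended uniqueness.
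\end{abstract}

\section{Introduction}

This paper is concerned with semilinear systems of the form
\begin{align}\label{eq:intro}
x' = Ax - Bg(B^*x) + Bu(t).
\end{align}
Here $A$ generates a contraction semigroup on a Hilbert space $X$, $B$ is a bounded operator from an $L^2$-space $U$ to $X$, and $u$ is a disturbance. The damping $g:\R\to\R$ acts pointwise, is globally Lipschitz continuous, and satisfies $sg(s)>0$ for $s\ne0$. For integrable disturbances, the energy balance shows that the solutions $\phi(t,x_0,u)$ obey an estimate
\begin{align}\label{eq:UGS}
\norm{\phi(t,x_0,u)} \le \ul{\sigma}(\norm{x_0}) + \ul{\gamma}(\norm{u}_{\mathcal U}) \qquad (t\ge0)
\end{align}
with comparison functions $\ul\sigma,\ul\gamma$. The system is weakly input-to-state stable if, in addition,
\begin{align}\label{eq:AG}
\limsup_{t\to\infty}\norm{\phi(t,x_0,u)} \le \ol{\gamma}(\norm{u}_{\mathcal U}),
\end{align}
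and it is strongly input-to-state stable if \eqref{eq:AG} holds uniformly in $u$. Both notions refer to the norm topology of $X$. The strong one is due to Mironchenko and Wirth~\cite{MiWi}. The weak one was studied by Schmid~\cite{Sc}, because it is the property that can be verified for nonlinearly damped systems~\cite{ScZw}. His semilinear example (Example~4.4 of~\cite{Sc}) is a collocated system whose damping equals the identity near $0$. This raises the question of what a damping really has to satisfy in order to produce the weak property, and what more is needed for the strong one.
\smallskip

Even for $u=0$, the results known to us give only sufficient conditions for norm convergence. Monotone dampings can be treated by the invariance principle if $A$ has compact resolvent~\cite{DaSl,Sl89a,MaAnPr}. Dampings that are bounded below linearly near $0$ can be compared with the linear feedback, see~\cite{LaSe,CuZw}. For recent work on monotone and saturated feedback we refer to~\cite{JaScVo,HaPa,PaSe}. For general non-monotone dampings, Slemrod~\cite{Sl89b} and Haraux~\cite{Ha} obtain convergence in the weak topology, and norm convergence has been shown for certain one-dimensional and hybrid systems~\cite{Fe,PiVa,Va}.
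\smallskip

In the present paper we give necessary and sufficient conditions. We call $g$ \emph{coarsely monotone} if there is a $C\ge1$ such that
\begin{align}\label{eq:cm}
|g(r)|\le C|g(s)| \qquad (r\ne0 \text{ and } s/r\ge C).
\end{align}
For $L^1$-disturbances and detectable plants $(A,B)$ (Definition~\ref{df:plant}) we prove the following.
\begin{itemize}
\item An odd $g$ makes every such plant with compact resolvent weakly input-to-state stable if and only if it is coarsely monotone.
\item An arbitrary $g$ makes every such plant with compact resolvent strongly input-to-state stable if and only if it is monotone.
\item Let $E=-E\subset\R$ be closed. All odd coarsely monotone $g$ make all such plants with $\sigma(A)\cap i\R\subset iE$ weakly input-to-state stable if and only if $E$ is a set of extended uniqueness.
\end{itemize}
Consider, for instance, the three dampings
\begin{align*}
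\tanh s, \qquad \frac{s^3(2+\cos(1/s))}{1+|s|^3}, \qquad \frac{s}{1+s^2}
\end{align*}
on detectable plants with compact resolvent. The first always gives the strong property. The second always gives the weak but not always the strong property. The third can fail to stabilize even the undisturbed system. As a by-product, we obtain semilinear systems with the full input space $L^1$ or $L^2$ that are weakly but not strongly input-to-state stable, whose existence was left open in~\cite{Sc}. The third statement can be read as a nonlinear counterpart of the theorem of Arendt, Batty, Lyubich and V\~u~\cite{ArBa,LyVu}.

The necessity statements concern the class of all plants. The plants constructed for the first two statements are infinite systems of harmonic oscillators which depend on $g$ and have $U=L^2(0,1)$. We do not claim necessity for a fixed partial differential equation or for finite-dimensional $U$, nor the necessity of~\eqref{eq:cm} for non-odd $g$.
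\smallskip

The paper is organized as follows. Section~\ref{sect:2} contains the definitions and two elementary tools. In Section~\ref{sect:3} we state the characterizations and prove their sufficiency parts, for more general damping operators and input spaces. The proof uses the convergence of the correlations $\scprd{x(t),x(t+\tau)}$, uniformly in $\tau$. This idea comes from the nonlinear ergodic theorems of Baillon~\cite{Ba} and of Br\'ezis and Browder~\cite{BrBr}, and the operator form of~\eqref{eq:cm} is related to conditions in~\cite{BrBr,BrHa}. Section~\ref{sect:4} shows that monotonicity is necessary for the strong property. In Section~\ref{sect:5}, the main part of the paper, we show that coarse monotonicity is necessary for the weak property. An odd damping violating~\eqref{eq:cm} can be operated as an almost lossless switch, and we use infinitely many such switches to move the energy to higher and higher frequencies. Both constructions borrow the classical device of imitating friction by a bath of oscillators~\cite{FoKaMa}. Section~\ref{sect:6} deals with the necessity of the spectral condition.
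\smallskip

Throughout, $\R_0^+:=[0,\infty)$, and $\mathcal K$ is the class of continuous strictly increasing functions $\R_0^+\to\R_0^+$ vanishing at $0$. Hilbert spaces are separable and real. A complex Hilbert space is regarded as a real one with the real part of its scalar product, and spectra refer to the complexification. We write $\hat h(\eta):=\int h(\sigma)\e^{-i\eta\sigma}\d\sigma$, and $\av$ denotes the mean over $\theta\in[0,2\pi]$.

\section{Setting and definitions}\label{sect:2}

\subsection{Damped systems with inputs}

\begin{df}\label{df:plant}
A \emph{plant} $(A,B)$ consists of a contraction semigroup generator $A$ on a Hilbert space $X$ and an operator $B\in L(U,X)$, where $U$ is a Hilbert space. It is called \emph{detectable} iff $z=0$ is the only vector with
\begin{align}\label{eq:detect}
\norm{\e^{At}z}=\norm{z} \qquad\text{and}\qquad B^*\e^{At}z=0 \qquad (t\ge0).
\end{align}
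\end{df}

A vector $z\ne0$ satisfying~\eqref{eq:detect} gives a non-decaying solution for every damping. So detectability is necessary for stability, and it holds whenever $A-BB^*$ generates a strongly stable semigroup.

\begin{df}
\begin{itemize}
\item[(i)] A \emph{damping operator} is a map $G:U\to U$, Lipschitz continuous on bounded sets, such that $D(v):=\scprd{G(v),v}\ge0$ and such that, for every bounded sequence $(v_n)$ with $D(v_n)\to0$, one has $v_n\rightharpoonup0$ and $\norm{G(v_n)}\to0$.
\item[(ii)] An exponent $p\in[1,2]$ with dual exponent $q$ is \emph{admissible} for $G$ iff $p=1$ or there is a $c>0$ with $D(v)\ge c\min\{1,\norm{v}^q\}$ for all $v \in U$.
\item[(iii)] A \emph{damping function} is a globally Lipschitz continuous $g:\R\to\R$ with $sg(s)>0$ for $s\ne0$. Its Lipschitz constant is always denoted by $\ell$.
\end{itemize}
\end{df}

Whenever a damping function is used, it is understood that $U=L^2(\mu)$ for a $\sigma$-finite measure $\mu$, which includes $U=\R^n$, and that $G(v)=g(v):=g\circ v$. This is a damping operator. Indeed,
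\begin{align}\label{eq:coco}
\norm{g(v)}^2\le\ell D(v),
\end{align}
and the bound $|s|\le\eps+\eps s^2+C_\eps sg(s)$ shows that a bounded sequence with $D(v_n)\to0$ tends to $0$ in $L^1$ on every set of finite measure.

By $\mathfrak S_p(A,B,G)=(X,\mathcal U,\phi)$ we denote the system with input space $\mathcal U:=L^p(\R_0^+,U)$ for which $\phi(\cdot,x_0,u)$ is the maximal mild solution of
\begin{align}\label{eq:sys}
x'=Ax-BG(B^*x)+Bu(t),\qquad x(0)=x_0.
\end{align}
This solution is global if $G$ is globally Lipschitz continuous and also, as we shall see, if $p$ is admissible. Then $\mathfrak S_p(A,B,G)$ is a dynamical system with inputs in the sense of~\cite{MiWi,Sc}. We will repeatedly use the standard energy inequality
\begin{align}\label{eq:energy}
\norm{x(t)}^2\le\norm{x(s)}^2+2\int_s^t\scprd{f(r),x(r)}\d r\qquad(s\le t)
\end{align}
for mild solutions of $x'=Ax+f$ with locally integrable $f$.

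\subsection{Stability, monotonicity and uniqueness concepts}

\begin{df}
A system $(X,\mathcal U,\phi)$ is \emph{uniformly globally stable} iff~\eqref{eq:UGS} holds for all $(x_0,u)$ with some $\ul\sigma,\ul\gamma\in\mathcal K$. It is of \emph{weak asymptotic gain} $\ol\gamma\in\mathcal K\cup\{0\}$ iff~\eqref{eq:AG} holds for all $(x_0,u)$. It is of \emph{strong asymptotic gain} $\ol\gamma$ iff for all $\eps>0$ and $x_0\in X$ there is a $\ol\tau$ with
\begin{align*}
\norm{\phi(t,x_0,u)}\le\eps+\ol\gamma(\norm{u}_{\mathcal U})\qquad(t\ge\ol\tau\text{ and }u\in\mathcal U).
\end{align*}
A uniformly globally stable system of some weak (strong) asymptotic gain is called \emph{weakly (strongly) input-to-state stable}.
\end{df}

\begin{df}
A damping operator $G$ is \emph{coarsely monotone} iff for every bounded subset of $U$ there is a $C\ge0$ such that, for all $v,w$ in that set,
\begin{align}\label{eq:CM}
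\scprd{G(v),w}+\scprd{G(w),v}\le C\big(D(v)+D(w)\big).
\end{align}
\end{df}

Monotonicity is the case $C=1$. If a damping function satisfies~\eqref{eq:cm}, then its operator satisfies~\eqref{eq:CM}. Indeed, $sg(r)\le0$ for $rs\le0$, while $sg(r)\le Crg(r)$ for $0<s/r<C$ and $sg(r)\le Csg(s)$ for $s/r\ge C$.

\begin{df}
A finite positive measure on $\R$ is a \emph{Rajchman measure} iff its Fourier transform vanishes at infinity. A closed set $E\subset\R$ is a \emph{set of extended uniqueness} iff it supports no non-zero Rajchman measure.
\end{df}

We recall that Rajchman measures have no atoms, that their restrictions to Borel sets are Rajchman measures, and that there are singular Rajchman probability measures. Countable closed sets and the ternary Cantor set are sets of extended uniqueness. See~\cite{KeLo}.

\subsection{Oscillator plants}

Let $\Omega$ be self-adjoint in a real Hilbert space $H$, and let $B\in L(U,H)$. We set $X:=H^{\C}=H+iH$ and $A:=i\Omega$, so that $B^*x$ depends on $\Re x$ only. We call $(A,B)$ an \emph{oscillator plant} iff $U=L^2(0,1)$ and $H$ has an orthonormal basis of eigenvectors of $\Omega$ with positive eigenvalues tending to $\infty$. Then $A$ has compact resolvent and, with $x=z'+i\Omega z$, equation~\eqref{eq:intro} reads
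\begin{align*}
z''+\Omega^2z+Bg(B^*z')=Bu.
\end{align*}
An oscillator plant is detectable if $B^*$ is injective on every eigenspace of $\Omega$ in $H$. To see this, take the time averages of $B^*\e^{At}z$ against $\cos\omega t$ and $\sin\omega t$ for each eigenvalue $\omega$.

\begin{lm}\label{lm:comp}
Suppose $A$ is skew-adjoint, $g$ is a damping function, and $x$ solves~\eqref{eq:intro} with $u=0$ on $[s,t]$. Let $z:=\e^{A\cdot}z_0$ and $\iota:=\norm{B^*z}_{L^2((s,t),U)}$. Then $\int_s^t\norm{g(B^*x)}^2\le\ell\norm{x(s)}^2$ and
\begin{gather}
\norm{x(t)-z(t)}^2\le\norm{x(s)-z(s)}^2+\ell\iota^2,\label{eq:comp1}\\
|\scprd{x(t),z(t)}-\scprd{x(s),z(s)}|\le\sqrt\ell\,\norm{x(s)}\,\iota.\label{eq:comp2}
\end{gather}
\end{lm}

\begin{proof}
The first claim follows from~\eqref{eq:coco} and~\eqref{eq:energy}. By~\eqref{eq:coco} we also have
\begin{align}\label{eq:sector}
-\scprd{g(v),v-w}\le\tfrac{\ell}{4}\norm{w}^2\qquad(v,w\in U),
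\end{align}
so~\eqref{eq:comp1} follows from~\eqref{eq:energy} for $x-z$. Finally, $\scprd{x,z}'=-\scprd{g(B^*x),B^*z}$, which gives~\eqref{eq:comp2}.
\end{proof}

The next lemma is a version of the classical averaging principle.

\begin{lm}\label{lm:av}
Let $\cH$ be a Hilbert space and $I=[\sigma_0,\sigma_1]$. Suppose $F:I\times\R\times\cH\to\cH$ is continuous and $2\pi$-periodic in its second variable, and $a$ solves $a'=\av F(\sigma,\theta,a)$ on $I$. Then there is a function $\varrho$ with $\varrho(\lambda)\to0$ as $\lambda\to\infty$ and with the following property. If $\tilde F$ is continuous and $\ell_0$-Lipschitz in its third variable, $\vartheta\in\R$, and $\tilde a'=\tilde F(\sigma,\lambda\sigma+\vartheta,\tilde a)$ on $I$, then
\begin{align*}
\norm{(\tilde a-a)(\sigma_1)}\le\e^{\ell_0|I|}\Big(\norm{(\tilde a-a)(\sigma_0)}+|I|\sup_{\sigma,\theta}\norm{(\tilde F-F)(\sigma,\theta,a(\sigma))}+\varrho(\lambda)\Big).
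\end{align*}
\end{lm}

\begin{proof}
The function $h(\sigma,\theta):=F(\sigma,\theta,a(\sigma))-a'(\sigma)$ is uniformly continuous and has mean $0$ in $\theta$. Splitting $I$ into intervals of length $2\pi/\lambda$, we see that
\begin{align*}
\varrho(\lambda):=\sup_{\sigma,\vartheta}\Big\|\int_{\sigma_0}^\sigma h(s,\lambda s+\vartheta)\d s\Big\|\longrightarrow0 \qquad (\lambda\to\infty).
\end{align*}
Now apply Gronwall's lemma to $\tilde a-a$.
\end{proof}

\section{Characterizations of weak and strong input-to-state stability}\label{sect:3}

Our main results are the following two theorems.

\begin{thm}\label{thm:1}
Suppose $g$ is a damping function.
\begin{itemize}
\item[(i)] Let $g$ be odd. Then $\mathfrak S_1(A,B,g)$ is weakly input-to-state stable for every detectable plant with compact resolvent if and only if $g$ satisfies~\eqref{eq:cm}. The ``if'' part also holds for non-odd $g$.
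\item[(ii)] $\mathfrak S_1(A,B,g)$ is strongly input-to-state stable for every detectable plant with compact resolvent if and only if $g$ is non-decreasing.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:2}
Suppose $E=-E\subset\R$ is closed. Then the following are equivalent.
\begin{itemize}
\item[(i)] $E$ is a set of extended uniqueness.
\item[(ii)] $\mathfrak S_1(A,B,g)$ is weakly input-to-state stable for every odd damping function satisfying~\eqref{eq:cm} and every detectable plant with $\sigma(A)\cap i\R\subset iE$.
\item[(iii)] $\mathfrak S_1(A,B,g)$ is strongly input-to-state stable for every odd non-decreasing damping function and every detectable plant with $\sigma(A)\cap i\R\subset iE$.
\end{itemize}
\end{thm}

The necessity of the conditions on $g$ and $E$ is proved in Proposition~\ref{prop:strong}, Theorem~\ref{thm:cascade} and Example~\ref{ex:spec}. Their sufficiency is contained in the next result.

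\begin{thm}\label{thm:suff}
Suppose $(A,B)$ is a detectable plant, $G$ is a coarsely monotone damping operator, and $p$ is admissible for $G$. Suppose further that
\begin{itemize}
\item[(a)] $A$ has compact resolvent, or
\item[(b)] $G$ is odd and $\{\omega\in\R:i\omega\in\sigma(A)\}$ is a set of extended uniqueness.
\end{itemize}
Then $\mathfrak S_p(A,B,G)$ is weakly input-to-state stable, with weak asymptotic gain $0$. If in addition $G$ is monotone, then $\mathfrak S_1(A,B,G)$ is strongly input-to-state stable.
\end{thm}

\begin{proof}
Fix $(x_0,u)$ and write $x:=\phi(\cdot,x_0,u)$, $y:=B^*x$ and $f:=B(u-G(y))$.
\smallskip

As a first step, we prove global existence and uniform global stability. There is a constant $C_0>0$, independent of $(x_0,u)$, such that pointwise in time
\begin{align*}
2\norm u\norm y\le D(y)+C_0\norm u^p(1+\norm x^2).
\end{align*}
This is clear for $p=1$. For $p\in(1,2]$ it follows from Young's inequality and the identity $\norm y=\max\{1,\norm y\}\min\{1,\norm y\}$. So~\eqref{eq:energy} gives
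\begin{align*}
\norm{x(t)}^2+\int_0^tD(y)\le\norm{x_0}^2+C_0\int_0^t\norm u^p(1+\norm x^2).
\end{align*}
With $k:=\exp(C_0\norm u_p^p)-1$, Gronwall's lemma yields
\begin{align*}
\norm{x(t)}^2\le\norm{x_0}^2+k+k\norm{x_0}^2\le\norm{x_0}^2+\norm{x_0}^4+k+k^2,
\end{align*}
which proves both claims. It also follows that $D(y)\in L^1$ and hence that $y\in L^q$ (for $p=1$ this is just the boundedness of $y$). So $\norm u\norm y\in L^1$ and, by~\eqref{eq:energy}, $\norm{x(t)}$ has a limit $r_\infty$. We have to show that $r_\infty=0$.
\smallskip

As a second step, we show that $x(t)\rightharpoonup0$. By the definition of a damping operator, for every $\eps>0$ there is a $C_\eps$ with $\norm{G(v)}\le\eps+C_\eps D(v)$ on the bounded range of $y$. Therefore, for every $h>0$,
\begin{align}\label{eq:f}
\int_t^{t+h}\norm f\longrightarrow0\qquad\text{and}\qquad x(t+h)-\e^{Ah}x(t)\longrightarrow0\qquad(t\to\infty).
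\end{align}
Let $x(t_n)\rightharpoonup z$ with $t_n\to\infty$. The quadratic form $\norm{\cdot}^2-\norm{\e^{Ah}\cdot}^2$ is non-negative, hence weakly lower semicontinuous, and it tends to $0$ along $x(t_n)$. Thus $\norm{\e^{Ah}z}=\norm z$. Along a subsequence, $D(y(t_n+h))\to0$ for almost every $h>0$, and so $y(t_n+h)\rightharpoonup0$. Since also $y(t_n+h)\rightharpoonup B^*\e^{Ah}z$, the vector $z$ satisfies~\eqref{eq:detect}. Hence $z=0$.
\smallskip

As a third step, we compare $x$ with its translates. We apply~\eqref{eq:energy} to $x(\cdot+\tau)-x$ and estimate the mixed terms by~\eqref{eq:CM}. For all $\tau\ge0$ and $t\ge s$ this gives
\begin{align}\label{eq:minus}
\norm{x(t+\tau)-x(t)}^2\le\norm{x(s+\tau)-x(s)}^2+\eps(s),
\end{align}
where
\begin{align*}
\eps(s):=8\norm{u(\cdot+s)}_p\norm y_q+4C\int_s^\infty D(y)\longrightarrow0\qquad(s\to\infty).
\end{align*}
If $G$ is odd, we can replace $w$ by $-w$ in~\eqref{eq:CM} and obtain in the same way
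\begin{align}\label{eq:plus}
\norm{x(t+\tau)+x(t)}^2\le\norm{x(s+\tau)+x(s)}^2+\eps(s).
\end{align}

As a fourth step, we treat case~(a). For $\zeta\in C_c^\infty(\R)$ and large $t$, set $x_\zeta(t):=\int\zeta(\tau)x(t+\tau)\d\tau$, and define $f_\zeta$ likewise. Since $x$ is a mild solution, $x_\zeta(t)$ lies in the domain of $A$ and
\begin{align}\label{eq:smooth}
Ax_\zeta(t)=-x_{\zeta'}(t)-f_\zeta(t),
\end{align}
where $f_\zeta(t)\to0$ by~\eqref{eq:f}. So $x_\zeta(t)$ is bounded in the graph norm and tends weakly to $0$. In case~(a) it therefore tends to $0$ in norm. Taking for $\zeta$ a probability density supported in $(0,h)$, we conclude from~\eqref{eq:minus} that
\begin{align*}
r_\infty^2=\lim_{t\to\infty}\norm{x_\zeta(t)-x(t)}^2\le\sup_{\tau\in[0,h]}\norm{x(s+\tau)-x(s)}^2+\eps(s).
\end{align*}
Letting first $h\to0$ and then $s\to\infty$, we get $r_\infty=0$.
\smallskip

As a fifth step, we treat case~(b). Set $R_t(\tau):=\scprd{x(t),x(t+\tau)}$. By~\eqref{eq:minus}, \eqref{eq:plus} and the convergence of $\norm{x(t)}$, the functions $R_t$ converge uniformly on $\R_0^+$ to a continuous function $R$ as $t\to\infty$. Every $R_t$ vanishes at infinity by the second step, and hence so does $R$. Since
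\begin{align*}
\scprd{x(t+\tau),x(t+\tau')}\longrightarrow R(|\tau-\tau'|)\qquad(t\to\infty),
\end{align*}
the function $R(|\cdot|)$ is positive definite. By Bochner's theorem it is the Fourier transform of a symmetric Rajchman measure $\nu$ of mass $r_\infty^2$. For complex-valued $\zeta$ we then have, in the complexification of $X$,
\begin{align*}
\norm{x_\zeta(t)}^2\longrightarrow\int|\hat\zeta(-\xi)|^2\d\nu(\xi).
\end{align*}
Let $i\omega\notin\sigma(A)$, so that $\norm{(A-i\omega)z}\ge d\norm z$ on the domain of $A$ for some $d>0$. By~\eqref{eq:smooth} we have $(A-i\omega)x_\zeta=-x_{\zeta'+i\omega\zeta}-f_\zeta$, and therefore
\begin{align*}
\int\big((\xi-\omega)^2-d^2\big)|\hat\zeta(-\xi)|^2\d\nu(\xi)\ge0.
\end{align*}
By density this extends to all Schwartz functions $\zeta$, so that $\nu((\omega-d,\omega+d))=0$. Thus $\nu$ is supported in a set of extended uniqueness, and $r_\infty^2=\nu(\R)=0$.
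\smallskip

As a last step, let $G$ be monotone and $p=1$. Applying~\eqref{eq:energy} to $\phi(\cdot,x_0,u)-\phi(\cdot,x_0,0)$, we see that this difference is bounded by $2\norm B\norm u_1$. Since $\phi(t,x_0,0)\to0$, the system is of strong asymptotic gain.
\end{proof}

\begin{ex}
Let $O\subset\R^n$ be a bounded domain and let $0\le a\in L^\infty(O)$ with $a\ne0$. The wave equation
\begin{align*}
z_{tt}-\Delta z+a\,g(z_t)=a\,u
\end{align*}
in $X=H^1_0(O)\times L^2(O)$ is of the form~\eqref{eq:intro}, where $U$ is the $L^2$-space with weight $a$. The resolvent is compact, and the plant is detectable because Dirichlet eigenfunctions are real analytic. So for every damping function satisfying~\eqref{eq:cm}, the equation is weakly input-to-state stable with respect to $L^1$-inputs. If moreover $sg(s)\ge c\min\{s^2,|s|^q\}$ with $c>0$ and $q\in[2,\infty)$, then $p=q/(q-1)$ is admissible by H\"older's inequality, and the same holds for $L^p$-inputs. No geometric condition on $a$ is needed. $\blacktriangleleft$
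\end{ex}

\section{Strong input-to-state stability and its relation to monotonicity}\label{sect:4}

In the following construction, a group of weakly coupled oscillators of large energy holds the damping at a point of negative slope. There the damping amplifies a small input to a wave of size $1$. The input also selects the group of oscillators in which the wave is stored, and thereby the storage time.

\begin{prop}\label{prop:strong}
Suppose $g$ is a damping function that is not non-decreasing. Then there is a detectable oscillator plant such that $\mathfrak S_p(A,B,g)$ is not of strong asymptotic gain for any $p\in[1,\infty]$.
\end{prop}

\begin{proof}
As a first step, we construct a growing solution of an averaged equation. Since $g$ is absolutely continuous, there is a point of differentiability $s_0$ with $g'(s_0)<0$. Set
\begin{align*}
g_r(v):=\tfrac12\big(g(r+v)-g(r-v)\big),\qquad N(h):=\av\big(g_{s_0}(h\cos\theta)\cos\theta\big).
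\end{align*}
As $N(h)=g'(s_0)h/2+o(h)$, we can fix $h>0$ with $k:=-N(h)>0$. Let $Z:=h/k$ and $\beta(\eta):=(Z/\pi)^{1/2}(1+\eta^2)^{-1/2}$, so that $\int\beta^2\e^{i\eta t}\d\eta=Z\e^{-|t|}$. Choose $Y\in C^1(\R_0^+,\R)$ with $Y(0)=0$ and $Y=h$ on $[1,\infty)$, and put
\begin{align*}
c:=(Y'+Y)/Z,\qquad w:=2(c+N(Y)),\qquad a(t):=\beta\int_0^t\e^{-i\eta s}c(s)\d s\in L^2(\R,\C).
\end{align*}
Then $w=0$ on $[1,\infty)$ and $\int\beta\e^{i\eta t}a(t)\d\eta=Y(t)$. Consequently, $a'=\av F(t,\theta,a)$ with
\begin{align}\label{eq:Famp}
F(t,\theta,a):=\Big(w(t)\cos\theta-g_{s_0}\big(\scprd{\e^{-i(\eta t+\theta)}\beta,a}\big)\Big)\e^{-i(\eta t+\theta)}\beta.
\end{align}
Moreover, $(\norm a^2)'=2kh$ on $[1,\infty)$. For $\tau\ge1$, the vector $\chi:=a(\tau)-k\e^{-i\eta\tau}\beta$ satisfies
\begin{align}\label{eq:dark}
\int\beta\e^{i\eta t}\chi\d\eta=0\qquad(t\ge\tau),
\end{align}
because the integral equals $(h-kZ)\e^{-(t-\tau)}$. Given $n\in\N$, we normalize this vector and take $\tau=\tau_n$ large. We obtain a unit vector $\chi=\chi_n$ with~\eqref{eq:dark} and $\scprd{a(\tau),\chi}\ge2^n+2$.
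\smallskip

As a second step, we define the plant. Its space $H$ is the orthogonal sum over $n\in\N$ of spaces $H_0\oplus H_1\oplus\dotsb$, in which we suppress the index $n$. Let $\delta,\kappa>0$ be small numbers, depending on $n$, to be fixed below.

The functions $\Re(c\,\e^{i\nu t})$ with $c\in\C$ and $\nu\in[n,n+1]$ span a dense subspace of $C([0,\tau],\R)$, since an annihilating measure has an entire Fourier transform vanishing on an interval. So we can choose $r(t)=\Re\sum_{l=1}^mc_l\e^{i\nu_lt}$ with distinct $\nu_l\in[n,n+1]$ and $|r-s_0|\le\delta$ on $[0,\tau]$. On $H_0:=\R^m$ let $\Omega:=\operatorname{diag}(\nu_l)$ and $b_0:=\kappa(1,\dots,1)$, where $\kappa^2m\le1$.

For $j\ge1$, let $H_j\subset L^2(\R,\R)$ consist of the step functions of a finite partition of a compact interval. Let $P_j$ be the orthogonal projection onto $H_j$, and let $\eta_j$ be the step function equal to the midpoint on each cell. We take the interval so large and the partition so fine that
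\begin{align}\label{eq:fine}
\norm{\e^{i\eta_jt}P_jv-\e^{i\eta t}v}\le1/j\qquad(|t|\le\tau+j\text{ and }v\in\{\beta,\chi\}).
\end{align}
On $H_j$ let $b_j:=P_j\beta$ and $\Omega:=\lambda_j+\eta_j$, where $\lambda_j\ge j$ is so large that $\Omega\ge n+j$.

Finally, choose disjoint intervals $O_n\subset(0,1)$ of length $4^{-n}$. Let $e_0:=\one_{O_n}$, let $e_1,e_2,\dots$ be the $\pm1$-valued Rademacher functions of $O_n$, and set
\begin{align*}
B^*v:=2^n\scprd{b_j,v}e_j\qquad(v\in H_j\text{ and }j\ge0).
\end{align*}
The functions $2^ne_j$ form an orthonormal system as $n$ and $j$ vary, and $\norm{b_j}\le\max\{1,\norm\beta\}$. So $B$ is bounded. The eigenvalues of $\Omega$ tend to $\infty$. Within each summand they are simple, and no eigenvector is orthogonal to $b_j$. Hence we have a detectable oscillator plant.
\smallskip

As a third step, we fix $n$ and consider the initial state $x_0:=2^{-n}\kappa^{-1}(c_1,\dots,c_m)\in H_0^\C$ with the inputs $u_j(t):=w(t)\cos(\lambda_jt)e_j$ for $j\ge1$. The span of $e_0$ and $e_j$ is invariant under $g$. So $\phi(\cdot,x_0,u_j)=2^{-n}(v_0+v_j)$ with $v_0\in H_0^\C$ and $v_j\in H_j^\C$, and with $y_0:=\scprd{b_0,v_0}$ and $y_j:=\scprd{b_j,v_j}$ we have
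\begin{align*}
v_0'&=i\Omega v_0-\tfrac12\big(g(y_0+y_j)+g(y_0-y_j)\big)b_0,\\
v_j'&=i\Omega v_j+\big(w\cos(\lambda_jt)-g_{y_0}(y_j)\big)b_j,\qquad v_j(0)=0.
\end{align*}
Since $|g_{y_0}(y_j)|\le\ell|y_j|$, the function $y_j$ is bounded on $[0,\tau]$ independently of $j,\delta,\kappa$. The first equation gives $|y_0(t)-r(t)|\le\ell\kappa^2m\int_0^t(|y_0|+|y_j|)$. So, given $\delta$, we can choose $\kappa$ such that $|y_0-s_0|\le2\delta$ on $[0,\tau]$ for all $j$.

Now $a_j:=\e^{-i\Omega t}v_j$ solves $a_j'=F_j(t,\lambda_jt,a_j)$, where $F_j$ arises from~\eqref{eq:Famp} by replacing $s_0,\eta,\beta$ with $y_0(t),\eta_j,b_j$. The map $F_j$ is $\ell\norm\beta^2$-Lipschitz in its third variable. By~\eqref{eq:fine}, it differs from $F$ along $a$ by at most $C(\delta+1/j)$, where $C$ is independent of $j,\delta,\kappa$. By Lemma~\ref{lm:av} we can therefore fix $\delta$ such that $\norm{a_j(\tau)-a(\tau)}\le1$ for all large $j$. For $z(t):=\e^{i\Omega t}P_j\chi$ we get
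\begin{align*}
\scprd{\phi(\tau,x_0,u_j),z(\tau)}=2^{-n}\scprd{a_j(\tau),\chi}\ge1+2^{-n}.
\end{align*}
By~\eqref{eq:dark} and~\eqref{eq:fine}, $\norm{B^*z}\le(1+\norm\beta)/j$ on $[\tau,\tau+j]$, so the $L^2$-norm of $B^*z$ over this interval tends to $0$. Since $\phi(\tau,x_0,u_j)$ is bounded in $j$, it follows from~\eqref{eq:comp2} that for all large $j$
\begin{align*}
\norm{\phi(\tau+j,x_0,u_j)}\ge1,\qquad\text{while}\qquad\norm{u_j}_p\le2^{-n}\norm w_\infty.
\end{align*}
If the system had a strong asymptotic gain $\ol\gamma$, we would obtain $1\le\frac12+\ol\gamma(2^{-n}\norm w_\infty)$ for every $n$, which is impossible.
\end{proof}

In particular, let $g$ be a non-monotone damping function with $sg(s)\ge cs^2$ for some $c>0$. By Theorem~\ref{thm:suff}, the semilinear system just constructed is then weakly but not strongly input-to-state stable for every $p\in[1,2]$.

\section{Weak input-to-state stability and its relation to coarse monotonicity}\label{sect:5}

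\begin{thm}\label{thm:cascade}
Suppose $g$ is an odd damping function that satisfies~\eqref{eq:cm} for no $C$, and let $\eps_0\in(0,1)$. Then there are an oscillator plant, with $B$ compact and $B^*$ injective on $H$, and an $x_0\ne0$ such that
\begin{align*}
\norm{\phi(t,x_0,0)}\ge(1-\eps_0)\norm{x_0}\qquad(t\ge0).
\end{align*}
In particular, the plant is detectable and $\mathfrak S_p(A,B,g)$ is not weakly input-to-state stable for any $p$.
\end{thm}

We fix such a $g$ for the whole section. Our assumption means that there are $0<r<s$ for which both
\begin{align}\label{eq:viol}
r/s\qquad\text{and}\qquad g(s)/g(r)
\end{align}
are as small as we like. At velocities up to $r$ the damping then acts almost like a rigid clamp, and at velocity $s$ it is almost absent. In neither state does it dissipate much.

\subsection{An almost lossless frequency converter}

Let $\mathcal Y$ be the space of real functions $Y\in L^2(\R\times(\R/2\pi\Z),\mathrm d\sigma\,\mathrm d\theta/2\pi)$ with $Y(\sigma,\theta+\pi)=-Y(\sigma,\theta)$. Its harmonics are $Y_k(\sigma):=\av(Y(\sigma,\theta)\e^{-ik\theta})$. Here and below, $k$ runs through the positive odd integers, so that $\norm Y^2=2\sum_k\norm{Y_k}^2$. We set
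\begin{align*}
J:=[-\tfrac12,\tfrac12],\qquad f(\sigma):=\int_J\e^{i\eta\sigma}\d\eta.
\end{align*}
Then $f$ is real, $|f|\le1$ and $\norm f^2=2\pi$.

\begin{lm}\label{lm:switch}
For every $\delta>0$ there are $s,\gamma>0$, an odd $K\ge3$, numbers $Z_1=1$ and $Z_3,\dots,Z_K\ge1$, and a $Y\in\mathcal Y$ with $Y_k\in C_c^\infty(\R)$ and $Y_k=0$ for $k>K$, such that $W:=g(sY)/\gamma$ satisfies
\begin{gather}
\norm{Y_1+W_1-f/2}^2+\sum_{3\le k\le K}Z_k^{-1}\norm{Y_k+Z_kW_k}^2<\delta,\label{eq:sw1}\\
4\sum_{3\le k\le K}Z_k\norm{W_k}^2>\frac\pi2-\delta.\label{eq:sw2}
\end{gather}
\end{lm}

\begin{proof}
As a first step, we achieve~\eqref{eq:sw1} and~\eqref{eq:sw2} with $K=\infty$, with a bounded sequence $(Z_k)$, and with simple functions $Y,W\in\mathcal Y$ of bounded support such that at each point
\begin{align}\label{eq:ideal}
(Y,W)\in\{(1,0),(-1,0)\}\cup\big(\{0\}\times[-1,1]\big).
\end{align}
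Let $\Phi:=\frac12f(\sigma)\cos\theta$, so that $2\Phi_1=f/2$ and $2\norm\Phi^2=\pi/2$. Choose a simple function $V^0\in\mathcal Y$ of bounded support with $|V^0|\le\frac12$ which is so close to $\Phi$ that
\begin{align}\label{eq:V0}
2\norm{V^0-\Phi}^2<\delta\qquad\text{and}\qquad2\norm{V^0}^2>\pi/2-\delta.
\end{align}
Let $c_1,\dots,c_n$ be the non-zero values of $|V^0|$. Set $S^j:=\operatorname{sgn}(V^0)\one_{\{|V^0|=c_j\}}$ and $z_j:=(1-c_j)/c_j\ge1$, and let $h_j$ be the indicator function of an arc in $\R/2\pi\Z$ of length $2\pi c_j$. For $N_j\in\N$ define $V^j:=S^j\,(h_j(2N_j\theta)-c_j)\in\mathcal Y$ and
\begin{align*}
Y&:=V^0+\sum_{j=1}^nV^j=\sum_{j=1}^nS^jh_j(2N_j\theta),\\
W&:=V^0-\sum_{j=1}^n z_j^{-1}V^j=\sum_{j=1}^nz_j^{-1}S^j\big(1-h_j(2N_j\theta)\big).
\end{align*}
Then~\eqref{eq:ideal} holds. As $N_j\to\infty$, the function $h_j(2N_j\theta)$ tends weakly to $c_j$. By dominated convergence, each fixed harmonic of $V^j$ therefore tends to $0$ in $L^2(\R)$, and $\norm{V^j}^2\to z_jc_j^2\norm{S^j}^2$.

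Given $\eps>0$, we can thus successively choose $K_0,N_1,K_1,\dots,N_n,K_n$ with $1\le K_0<\dots<K_n$ such that, up to errors of size at most $\eps$,
\begin{itemize}
\item $V^0$ has only harmonics $k\le K_0$,
\item $V^j$ has only harmonics $K_{j-1}<k\le K_j$, and $\norm{V^j}^2=z_jc_j^2\norm{S^j}^2$.
\end{itemize}
Let $Z_k:=z_j$ for $K_{j-1}<k\le K_j$ and $Z_k:=1$ for all other $k$, and let $Z$ be the corresponding Fourier multiplier on $\mathcal Y$. Its norm is bounded independently of $\eps$. As $\eps\to0$, we therefore have $Y+ZW=2V^0+o(1)$. So the left side of~\eqref{eq:sw1} equals
\begin{align*}
\tfrac12\norm{Z^{-1/2}(Y+ZW-2\Phi)}^2\le2\norm{V^0-\Phi}^2+o(1),
\end{align*}
and the left side of~\eqref{eq:sw2} is at least $2\sum_{j\ge1}z_j^{-1}\norm{V^j}^2+o(1)=2\norm{V^0}^2+o(1)$. By~\eqref{eq:V0}, a small $\eps$ completes the first step.
\smallskip

As a second step, we pass to the graph of $g$. With $(Z_k)$ fixed, the two inequalities define an open set of pairs $(Y,W)\in\mathcal Y^2$. For $r,s$ as in~\eqref{eq:viol}, put $\gamma:=g(r)$ and $\tilde g(v):=g(sv)/\gamma$. By the intermediate value theorem, every $w\in[-1,1]$ equals $\tilde g(v_w)$ for some $|v_w|\le r/s$, and we can arrange that $v_{-w}=-v_w$. Let $\tilde Y:=Y$ where $Y\ne0$, and $\tilde Y:=v_W$ elsewhere. Then $\tilde Y\in\mathcal Y$ and
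\begin{align*}
|\tilde Y-Y|\le r/s,\qquad|\tilde g(\tilde Y)-W|\le g(s)/g(r).
\end{align*}
Both differences vanish where $V^0=0$. So $(\tilde Y,\tilde g(\tilde Y))$ lies in our open set for suitable $r,s$. Since $\tilde g$ acts continuously on $\mathcal Y$, we can now replace $\tilde Y$ by a nearby function with finitely many harmonics, all in $C_c^\infty(\R)$. Finally, we take $K$ large enough.
\end{proof}

For odd $K$, let $\cH:=L^2(J,\C)\oplus\bigoplus_{k\le K}L^2(\R,\C)$, with elements $a=(a_0,a_1,a_3,\dots,a_K)$. Let $\cE(\sigma,\theta)$ be the unitary operator multiplying $a_0(\eta)$ by $\e^{i(\eta\sigma+\theta)}$ and $a_k(\eta)$ by $\e^{i(\eta\sigma+k\theta)}$. For a real-valued $\beta\in\cH$ we consider the averaged equation
\begin{align}\label{eq:avconv}
a'=\av F(\sigma,\theta,a),\qquad F(\sigma,\theta,a):=-g\big(\scprd{\beta,\cE(\sigma,\theta)a}\big)\,\cE(\sigma,\theta)^{-1}\beta.
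\end{align}
The next lemma says that this equation can move almost all energy from the first harmonic to the higher ones.

\begin{lm}\label{lm:conv}
For every $\delta\in(0,1)$ there are $K$, a bounded real-valued $\beta\in\cH$, numbers $L_0,c>0$, vectors $a^\pm\in\cH$, and a solution $a$ of~\eqref{eq:avconv} on $\R$ such that
\begin{itemize}
\item[(i)] $a(\sigma)=a^\pm$ and $\scprd{\beta,\cE(\sigma,\theta)a^\pm}=0$ for $\pm\sigma\ge L_0$ and all $\theta$,
\item[(ii)] $a_0^-\equiv c$, and $a^\flat:=(0,a_1^-,a_3^-,\dots,a_K^-)$ satisfies $\norm{a^\flat}\le\delta c$,
\item[(iii)] $a^\sharp:=(0,0,a_3^+,\dots,a_K^+)$ satisfies $\norm{a^\sharp}\ge(1-\delta)c$.
\end{itemize}
\end{lm}

\begin{proof}
Let $\lambda\in(0,1)$, and apply Lemma~\ref{lm:switch} with some $\delta'>0$. It is enough to prove the assertion for $\tilde g(v)=g(sv)/\gamma$ in place of $g$, because we can afterwards multiply $\beta$ by $\sqrt{s/\gamma}$ and $a$ by $\sqrt{s\gamma}$. For $M>0$ set
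\begin{align*}
w_M(\eta):=\frac{2}{\pi(1+\eta^2/M^2)},\qquad\kappa(\sigma):=M\e^{-M\sigma}\one_{\R_0^+}(\sigma).
\end{align*}
Then $\int w_M\e^{i\eta\sigma}\d\eta=2\kappa(\sigma)$ for $\sigma\ge0$, and $\hat\kappa=(1+i\eta/M)^{-1}$. Define $\beta>0$ by
\begin{align*}
\beta_0^2:=\tfrac2\pi(1-\lambda),\qquad\beta_1^2:=w_M-\beta_0^2\one_J,\qquad\beta_k^2:=Z_kw_M\quad(k\ge3),
\end{align*}
where $M$ is so large that $\beta_1^2\ge\lambda w_M/2$. Further, put
\begin{gather*}
e_1:=Y_1+Y_1'/M+W_1-(f+f'/M)/2,\qquad e_k:=Y_k+Y_k'/M+Z_kW_k\quad(k\ge3),\\
a_0^-:=c:=1/\beta_0,\qquad a_k^-:=\frac{\hat\kappa\,\hat e_k}{\pi\beta_k}\quad(k\ge1).
\end{gather*}
By Plancherel's theorem,
\begin{align}\label{eq:aminus}
\norm{a_1^-}^2\le\tfrac2\lambda\norm{e_1}^2,\qquad\norm{a_k^-}^2=Z_k^{-1}\norm{e_k}^2\quad(k\ge3).
\end{align}
Now define
\begin{align*}
a(\sigma):=a^--\int_{-\infty}^\sigma\av\big(W(\sigma',\theta)\,\cE(\sigma',\theta)^{-1}\beta\big)\d\sigma'.
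\end{align*}
For $k\ge3$ we obtain
\begin{align*}
\int\beta_k\e^{i\eta\sigma}a_k(\sigma)\d\eta=2\kappa*e_k-2Z_k\,\kappa*W_k=2Y_k.
\end{align*}
The corresponding integrals for the components $0$ and $1$ add up to $f+2\kappa*e_1-2\kappa*W_1=2Y_1$. Hence $\scprd{\beta,\cE(\sigma,\theta)a(\sigma)}=Y(\sigma,\theta)$. Since $W=\tilde g(Y)$, the function $a$ solves the averaged equation. Since $Y$ and $W$ have compact support, (i) holds, with $a_k^+=a_k^--\beta_k\hat W_k$ for $k\ge3$.

It remains to choose the parameters. By~\eqref{eq:sw1}, \eqref{eq:sw2} and~\eqref{eq:aminus},
\begin{align*}
\limsup_{M\to\infty}\norm{a^\flat}^2\le\frac{2\delta'}\lambda,\qquad\lim_{M\to\infty}\sum_{3\le k\le K}\norm{\beta_k\hat W_k}^2=4\sum_{3\le k\le K}Z_k\norm{W_k}^2>\frac\pi2-\delta'.
\end{align*}
As $c^2=\pi/(2(1-\lambda))$, we obtain~(ii) and~(iii) by choosing first $\lambda$ small, then $\delta'$ small, and then $M$ large.
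\end{proof}

\subsection{Networks of converters}

A \emph{reservoir} is a finite orthogonal sum of real spaces $L^2(I)$, where the $I\subset(0,\infty)$ are compact intervals, which may overlap. On a reservoir, $\Omega$ is multiplication by the variable $\xi\in I$, called the frequency. We write $\psi_{\ge\Lambda}:=\one_{\{\xi\ge\Lambda\}}\psi$.

A \emph{port} is a pair $(m,b)$ of a mass $m>0$ and a real vector $b$ whose reservoir components are bounded functions. To finitely many ports $(m_j,b_j)$ we assign disjoint intervals $O_j$ of length $m_j$ and the operator $B$ given by $B^*x:=\sum_j\scprd{b_j,x}\one_{O_j}$. The undisturbed equation~\eqref{eq:intro} then reads
\begin{align}\label{eq:net}
x'=i\Omega x-\sum_jm_j\,g(\scprd{b_j,x})\,b_j.
\end{align}
By Plancherel's theorem, $B^*\e^{i\Omega\cdot}\psi$ is square integrable over $\R$ for every $\psi$ in a complexified reservoir.

We first show how to convert an arbitrary wave. To do so, we cut it into narrow frequency bands and give each band its own converter.

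\begin{lm}\label{lm:bank}
Suppose $H_c$ is a reservoir, $\psi\in H_c^\C$, $\Lambda\ge2$, $0<\rho<\norm{\psi_{\ge\Lambda}}$ and $\delta>0$. Then there are
\begin{itemize}
\item a reservoir $H_+$ with frequencies at least $\Lambda-1$,
\item finitely many ports in $H_c\oplus H_+$, of total mass at most $\delta$, whose operator $B_+$ satisfies $\norm{B_+}\le\delta$,
\item vectors $\alpha,\chi\in H_+^\C$ with $\norm\alpha\le\delta$, $\norm\chi=1$ and $\chi=\chi_{\ge2\Lambda}$, and a time $L>0$
\end{itemize}
with the following property. Let $\psi^-:=\psi+\alpha$, and let $v$ solve~\eqref{eq:net} for these ports with $v(-L)=\e^{-i\Omega L}\psi^-$. Then
\begin{align}\label{eq:bank}
\scprd{v(L),\e^{i\Omega L}\chi}>\rho+\sqrt\ell\,\big(\e^{2\ell\norm{B_+}^2L}\iota_-+2\iota_+\big),
\end{align}
where $\iota_-$ is the $L^2$-norm of $B_+^*\e^{i\Omega\cdot}\psi^-$ over $(-\infty,-L)$ and $\iota_+$ is that of $B_+^*\e^{i\Omega\cdot}\chi$ over $(L,\infty)$.
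\end{lm}

\begin{proof}
Apply Lemma~\ref{lm:conv} with a $\delta'$ such that $\delta'\norm\psi\le\delta$ and $(1-\delta')\norm{\psi_{\ge\Lambda}}>\rho$. Let $\eps\in(0,1)$. All limits below are taken as $\eps\to0$.

In each summand $L^2(I)$ of $H_c$, consider the bands $J_j=\omega_j+\eps J$ with $\omega_j\in\eps\Z$ that are contained in $I\cap[\Lambda,\infty)$. Bands in different summands get different indices $j$. Write the orthogonal projection of $\psi$ onto the complex span of their indicator functions as
\begin{align*}
\psi^\eps=\sum_j\mu_j\e^{i\vartheta_j}c\,\eps^{-1/2}\one_{J_j},\qquad\mu_j>0,
\end{align*}
discarding the bands with coefficient $0$. Then $\psi^\eps\to\psi_{\ge\Lambda}$ and $c^2\sum_j\mu_j^2=\norm{\psi^\eps}^2$.

Let $H_+$ be the orthogonal sum of the spaces $L^2(k\omega_j-\sqrt\eps,k\omega_j+\sqrt\eps)$ over all $j$ and all $k\le K$. Its frequencies are at least $\Lambda-1$, and those with $k\ge3$ are at least $2\Lambda$. By the $j$-th block we mean the sum of $L^2(J_j)$ and of the summands of $H_+$ with index $j$. Let $Q$ be the projection of $\cH$ that cuts off at $|\eta|\le\eps^{-1/2}$. The substitutions $\xi=\omega_j+\eps\eta$ and $\xi=k\omega_j+\eps\eta$ identify the complexified $j$-th block unitarily with $Q\cH$. Under this identification, $\e^{i\Omega t}$ becomes $\cE(\eps t,\omega_jt)$. In the $j$-th block we define
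\begin{align*}
(m_j,b_j):=(\eps\mu_j^2,\,Q\beta/\mu_j),\qquad\alpha_j:=\mu_j\cE(0,\vartheta_j)Qa^\flat,\qquad\tilde\chi_j:=\mu_j\cE(0,\vartheta_j)Qa^\sharp.
\end{align*}
We set $\alpha:=\sum_j\alpha_j$, $\tilde\chi:=\sum_j\tilde\chi_j$, $\chi:=\tilde\chi/\norm{\tilde\chi}$ and $L:=L_0/\eps$. Then $\norm\alpha\le\delta$, the total mass tends to $0$, and
\begin{align*}
\norm{\tilde\chi}\longrightarrow\rho':=\norm{\psi_{\ge\Lambda}}\norm{a^\sharp}/c>\rho.
\end{align*}
If $x$ has the block components $x_j$, then $\norm{B_+^*x}^2=\eps\sum_j\scprd{\beta,x_j}^2$. So $\norm{B_+}^2\le\eps\norm\beta^2\to0$, and the exponential factor in~\eqref{eq:bank} stays bounded. It therefore suffices to show that $\iota_\pm\to0$ and that the left side of~\eqref{eq:bank} tends to $\rho'$.

The vectors $d_j:=\psi_j^--\mu_j\cE(0,\vartheta_j)a^-\in\cH$ satisfy
\begin{align*}
\sum_j\norm{d_j}^2\le\norm{\psi_{\ge\Lambda}-\psi^\eps}^2+\norm{(1-Q)a^\flat}^2\sum_j\mu_j^2\longrightarrow0.
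\end{align*}
Since $\beta$ is bounded, Plancherel's theorem, applied to each component, gives a constant $C$ independent of $\eps$ and $\omega$ with
\begin{align*}
\eps\int_\R\scprd{\beta,\cE(\eps t,\omega t)d}^2\d t\le C\norm d^2\qquad(d\in\cH).
\end{align*}
By Lemma~\ref{lm:conv}(i) we conclude that $\iota_-^2\le C\sum_j\norm{d_j}^2\to0$. Separating the harmonics in Lemma~\ref{lm:conv}(i), we also have $\scprd{\beta,\cE(\sigma,\theta)a^\sharp}=0$ for $\sigma\ge L_0$. Hence $\iota_+^2\le C\norm{(1-Q)a^\sharp}^2\sum_j\mu_j^2\to0$.

Finally, the equation for $v$ decouples into blocks. Writing $v_j(t)=\mu_j\cE(\eps t,\omega_jt+\vartheta_j)a^j(\eps t)$, we find
\begin{align*}
(a^j)'=\tilde F(\sigma,\omega_j\sigma/\eps+\vartheta_j,a^j),\qquad\norm{a^j(-L_0)-a^-}=\norm{d_j}/\mu_j,
\end{align*}
where $\tilde F$ is the map in~\eqref{eq:avconv} with $Q\beta$ in place of $\beta$. Since $\omega_j/\eps\ge1/\eps$, Lemma~\ref{lm:av} yields
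\begin{align*}
\norm{a^j(L_0)-a^+}\le\e^{2\ell\norm\beta^2L_0}\big(\norm{d_j}/\mu_j+o(1)\big),
\end{align*}
with $o(1)$ uniform in $j$. Thus $\sum_j\mu_j^2\norm{a^j(L_0)-a^+}^2\to0$ and
\begin{align*}
\scprd{v(L),\e^{i\Omega L}\tilde\chi}=\sum_j\mu_j^2\scprd{a^j(L_0),Qa^\sharp}\longrightarrow(\rho')^2.
\end{align*}
Dividing by $\norm{\tilde\chi}$ completes the proof.
\end{proof}

\begin{df}
A \emph{network} consists of a space $H=H_d\oplus H_c$, finitely many ports in $H$, and an initial state $x_0\in H^\C$. Here $H_c$ is a reservoir, and $H_d$ is a finite-dimensional space on which $\Omega$ acts as a symmetric positive definite operator. We require that the port vectors lying in $H_d$ span $H_d$.
\end{df}

\begin{lm}\label{lm:scatt}
Let $x$ be the solution of~\eqref{eq:net} for a network. Then there is a $\psi\in H_c^\C$, called the \emph{outgoing wave}, with $x(t)-\e^{i\Omega t}\psi\to0$ as $t\to\infty$. In particular, $\norm{x(t)}\ge\norm\psi$ for all $t\ge0$.
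\end{lm}

\begin{proof}
Write $x=x_d+x_c$ and $y_j:=\scprd{b_j,x}$. By Lemma~\ref{lm:comp}, $g(y_j)\in L^2(\R_0^+)$. The reservoir components $b_{j,c}$ are bounded, so
\begin{align*}
\e^{-i\Omega t}x_c(t)=x_c(0)-\sum_jm_jb_{j,c}\int_0^t\e^{-i\xi s}g(y_j(s))\d s
\end{align*}
converges by Plancherel's theorem. The functions $x$ and $x'$ are bounded and $y_jg(y_j)$ is integrable, so $y_j(t)\to0$. By the spanning property, $\Re x_d(t)\to0$. Moreover, $(\Re x_d)'=-\Omega\Im x_d+o(1)$ is uniformly continuous, and therefore tends to $0$ by Barbalat's lemma. Hence $\Im x_d(t)\to0$ as well. The last assertion holds because $\norm x$ is non-increasing.
\end{proof}

We now come to the induction step. We replace the reservoir by finitely many oscillators, which carry the outgoing wave to a new bank of converters after a long delay.

\begin{lm}\label{lm:step}
Suppose a network has an outgoing wave with $\norm{\psi_{\ge\Lambda}}>\rho>0$, where $\Lambda\ge2$, and let $0<\delta\le2-\norm{x_0}$. Then there are a finite-rank orthogonal projection $P$ of $H$, equal to the identity on $H_d$, and a new network with finite-dimensional part $H_d\oplus PH_c$ such that
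\begin{itemize}
\item[(i)] its outgoing wave $\psi'$ satisfies $\norm{\psi'_{\ge2\Lambda}}>\rho$,
\item[(ii)] $\Omega$ is unchanged on $H_d$, its eigenvalues on $PH_c$ are not smaller than the least frequency of $H_c$, and the frequencies of the new reservoir are at least $\Lambda-1$,
\item[(iii)] its ports are the old ports, with vectors projected by $P$, together with further ports whose total mass and operator norm are at most $2\delta$,
\item[(iv)] its initial state differs from $Px_0$ by at most $\delta$.
\end{itemize}
\end{lm}

\begin{proof}
Let $B$ and $x$ be the operator and the solution of the given network. Take $H_+$, $B_+$, $\alpha$, $\chi$, $L$, $\psi^-$, $v$ and $\iota_\pm$ from Lemma~\ref{lm:bank}. All limits below are taken as $T\to\infty$.

Divide $\R$ into the cells $((n-1)\pi/T,n\pi/T]$. On each summand $L^2(I)$ of $H_c$, let $\Omega_T$ be multiplication by $n\pi/T$ on the $n$-th cell. Let $P_T$ be the orthogonal projection onto the span of the indicator functions of the cells contained in $I$, and let $\Sigma_T:=\e^{i\Omega_TT}$. Then $\Sigma_T$ is multiplication by $(-1)^n$ and hence a real orthogonal involution. On $H_d\oplus H_+$ we set $\Omega_T:=\Omega$ and $P_T:=\Sigma_T:=1$. These three operators commute, and
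\begin{align}\label{eq:Tlim}
\norm{\Omega_T-\Omega}\to0,\qquad P_T\to1\text{ strongly},\qquad\Sigma_T|_{H_c}\to0\text{ weakly}.
\end{align}
On $H_d\oplus H_c\oplus H_+$ we consider~\eqref{eq:net} with $\Omega_T$ in place of $\Omega$ and with two groups of ports. The old ports have the operator $P_TB$ and the new ports have the operator $\Sigma_TP_TB_+$. Let $x^T$ be the solution with initial state $P_Tx_0+\e^{-i\Omega T}\alpha$. It stays in the range of $P_T$, and $\norm{x^T}\le2$. We compare it with the free solution
\begin{align*}
z^T(t):=\e^{i\Omega_Tt}P_T\psi+\e^{i\Omega(t-T)}\alpha=\Sigma_T\e^{i\Omega_T(t-T)}P_T\psi^-.
\end{align*}

As a first step, we consider a fixed interval $[0,T_0]$. By~\eqref{eq:Tlim} and the Riemann--Lebesgue lemma, the outputs of $x(t)+\e^{i\Omega(t-T)}\alpha$ at the new ports tend to $0$ uniformly on $[0,T_0]$. The old port vectors are orthogonal to $H_+$. So this function solves the equation of $x^T$ up to a defect tending uniformly to $0$. The Lipschitz constants are bounded in $T$, and Gronwall's lemma gives
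\begin{align}\label{eq:ph1}
\limsup\norm{x^T(T_0)-z^T(T_0)}\le\norm{x(T_0)-\e^{i\Omega T_0}\psi}.
\end{align}

As a second step, we consider $[T_0,T-L]$. We claim that for every bounded $b\in H_c$
\begin{align}\label{eq:sample}
\one_{[-T,T]}(t)\,\scprd{P_Tb,\e^{i\Omega_Tt}P_T\psi}\longrightarrow\scprd{b,\e^{i\Omega t}\psi}\qquad\text{in }L^2(\R).
\end{align}
It is enough to check this for one summand $L^2(I)$. The step functions $h_T:=(P_Tb)(P_T\psi)$ converge to $b\psi$ in $L^2$, because $|P_Tb|\le\norm b_\infty$. Integrating cell by cell, we obtain
\begin{align*}
\int h_T\,\e^{i\Omega_Tt}\d\xi=\frac{i\pi t/T}{1-\e^{-i\pi t/T}}\int h_T\,\e^{i\xi t}\d\xi.
\end{align*}
The prefactor is bounded by $\pi/2$ for $|t|\le T$ and tends to $1$ pointwise. So~\eqref{eq:sample} follows from Plancherel's theorem.

We apply~\eqref{eq:sample} to the first expression for $z^T$ at the old ports and to the second expression at the new ports. This shows that the squared $L^2$-norm of the total output of $z^T$ over $[T_0,T-L]$ has upper limit at most $\int_{T_0}^\infty\norm{B^*\e^{i\Omega t}\psi}^2\d t+\iota_-^2$. Combining this with~\eqref{eq:comp1} and~\eqref{eq:ph1}, and then letting $T_0\to\infty$, we get
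\begin{align}\label{eq:ph2}
\limsup\norm{x^T(T-L)-z^T(T-L)}\le\sqrt\ell\,\iota_-.
\end{align}

As a third step, we consider $[T-L,T+L]$. Put $e(t):=x^T(T+t)-\Sigma_Tv(t)$ for $|t|\le L$, and note that $\Sigma_Tv(-L)-z^T(T-L)\to0$. By~\eqref{eq:Tlim}, $\Sigma_Tv$ solves the equation with $\Omega_T$ and the new ports alone, up to a defect tending uniformly to $0$. Its outputs at the old ports also tend uniformly to $0$, since $v$ has no component in $H_d$ and the old port vectors have none in $H_+$. We estimate the old ports by~\eqref{eq:sector} and the new ones by Lipschitz continuity. This yields
\begin{align*}
\tfrac12(\norm e^2)'\le\ell\norm{B_+}^2\norm e^2+o(1).
\end{align*}
By~\eqref{eq:ph2} it follows that $\limsup\norm{e(L)}\le\e^{2\ell\norm{B_+}^2L}\sqrt\ell\,\iota_-$. In view of~\eqref{eq:bank}, we can therefore fix $T$ such that
\begin{align}\label{eq:ph3}
\scprd{x^T(T+L),\e^{i\Omega L}\chi}>\rho+2\sqrt\ell\,\iota_+.
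\end{align}

As a last step, we let $P$ be the restriction of $P_T$ to $H$, restrict the equation to $(H_d\oplus PH_c)\oplus H_+$, and add one port for each vector of a basis of $PH_c$. If the masses of these ports are small enough, then~(iii) holds and, by continuous dependence on $[0,T+L]$, inequality~\eqref{eq:ph3} remains valid. We now have a network satisfying (ii), (iii) and~(iv). The output of the free solution $\e^{i\Omega(t-T)}\chi\in H_+^\C$ has $L^2$-norm $\iota_+$ over $(T+L,\infty)$. So~\eqref{eq:comp2} and~\eqref{eq:ph3} give $\scprd{\psi',\e^{-i\Omega T}\chi}>\rho$. Since $\chi=\chi_{\ge2\Lambda}$ is a unit vector, this proves~(i).
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Choose $\rho\in(0,1)$ and $\delta_n>0$ with $\ol\delta:=\sum_{n\ge0}\delta_n<\frac12$ and $\rho\ge(1-\eps_0)(1+\ol\delta)$. We start with the network that has $H_d^0=\{0\}$, $H_c^0=L^2(2,3)$, no ports, and an initial state $x_0^0$ of norm $1$. We then apply Lemma~\ref{lm:step} repeatedly, with $\Lambda=2^{n+1}$ and $\delta=\delta_n$ for $n=0,1,\dots$. This produces networks on spaces $H_d^n\oplus H_c^n$, with data $\Omega_n,B_n,x_0^n$ and with $H_d^{n+1}=H_d^n\oplus P_nH_c^n$. By Lemma~\ref{lm:scatt}, their solutions satisfy
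\begin{align}\label{eq:lower}
\norm{x^n(t)}\ge\rho\qquad(t\ge0).
\end{align}
The total mass of all ports is less than $1$, so we can assign to them, once and for all, disjoint subintervals of $(0,1)$.

We regard all these spaces as subspaces of $\tilde H:=\bigoplus_nH_c^n$ and extend $\Omega_n$ by $0$. Let $Q$ be the orthogonal projection of $\tilde H$ onto $H:=\bigoplus_nP_nH_c^n$. Let $\Omega$ be the self-adjoint operator in $H$ that agrees with $\Omega_n$ on $H_d^n$ for every $n$. Each $P_nH_c^n$ is finite-dimensional, and the eigenvalues of $\Omega$ on it are positive and at least $2^n-1$. By Lemma~\ref{lm:step}(iii) and~(iv),
\begin{align*}
B_{n+1}=QB_n+C_n,\qquad x_0^{n+1}=Qx_0^n+\alpha_n,
\end{align*}
where $C_n$ has finite rank, $\norm{C_n}\le2\delta_n$ and $\norm{\alpha_n}\le\delta_n$. Hence, in norm,
\begin{align*}
B_n\longrightarrow B:=\sum_mQC_m,\qquad x_0^n\longrightarrow x_0:=Qx_0^0+\sum_mQ\alpha_m.
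\end{align*}
So $B$ is compact with range in $H$, and $\norm{x_0}\le1+\ol\delta$. Port vectors lying in some $H_d^n$ are not changed by later steps, and they span a dense subspace of $H$. Thus $B^*$ is injective on $H$.

Let $x$ be the solution of $x'=i\Omega x-Bg(B^*x)$ with $x(0)=x_0$. The groups $\e^{i\Omega_nt}$ and $\e^{i\Omega t}$ agree on the complexification of $H_d^n$. So their difference tends to $0$ uniformly in $t$ and uniformly on compact subsets of $H^\C$. The variation of constants formula and Gronwall's lemma now show that $x^n(t)\to x(t)$ for every $t\ge0$. By~\eqref{eq:lower},
\begin{align*}
\norm{x(t)}\ge\rho\ge(1-\eps_0)\norm{x_0}\qquad(t\ge0),
\end{align*}
which completes the proof.
\end{proof}

Together with Theorem~\ref{thm:suff} and Proposition~\ref{prop:strong}, this proves Theorem~\ref{thm:1}.

\section{Weak input-to-state stability and its relation to the imaginary spectrum}\label{sect:6}

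The following example completes the proof of Theorem~\ref{thm:2}. It has a scalar input and a strictly increasing damping, and linear damping does stabilize its plant.

\begin{ex}\label{ex:spec}
Let $E=-E$ be closed and not a set of extended uniqueness. Then $E$ carries a non-zero singular Rajchman measure. This is clear if $E$ is a Lebesgue null set. Otherwise, take any singular Rajchman probability measure $\mu_0$. Since $\int\mu_0(E-t)\d t=|E|>0$, some translate of $\mu_0$ has a non-zero restriction to $E$. After reflecting and restricting once more, we obtain a Rajchman probability measure $\mu$ on a compact null set $K\subset E\cap(0,\infty)$.

Let $X:=L^2(\mu,\C)$ and $U:=\R$, let $A$ be multiplication by $i\xi$, and let $Bv$ be the constant function $v$. Then $\sigma(A)\subset i(K\cup-K)\subset iE$. Suppose that $B^*\e^{At}z=\Re\int\e^{i\xi t}z\d\mu$ vanishes on an interval. It then vanishes on $\R$ by analyticity, and so $z=0$, because $K$ and $-K$ are disjoint. In particular, the plant is detectable.

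The same observation shows that the contraction $S:=\e^{A-BB^*}$ satisfies $\norm{Sz}<\norm z$ for $z\ne0$. So $S$ is completely non-unitary and has no unimodular eigenvalues. Since $S-\e^A$ is compact, the Fredholm alternative shows that the unimodular spectrum of $S$ lies in the null set $\sigma(\e^A)$. The powers of a completely non-unitary contraction whose unimodular spectrum is a null set tend strongly to $0$ (Proposition~II.6.7 of~\cite{SzFo}). Hence $A-BB^*$ generates a strongly stable semigroup.

Now let $g$ be a non-decreasing damping function, and write $y_0(t):=B^*\e^{At}x_0$. We have $g(y)(y_0-y)\le y_0g(y_0)$ for all real $y$, since the left side is positive only if $y$ lies between $0$ and $y_0$. So~\eqref{eq:energy} yields
\begin{align}\label{eq:scatter}
\norm{\phi(t,x_0,0)-\e^{At}x_0}^2\le2\int_0^\infty y_0\,g(y_0)\qquad(t\ge0).
\end{align}
Take $x_0:=1$. Then $|y_0|\le1$ and $y_0(t)\to0$, so $\lambda(r):=|\{t\ge0:|y_0(t)|>r\}|$ is finite for $r>0$. The function
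\begin{align*}
g(s):=\frac18\int_0^s\frac{\mathrm dr}{1+\lambda(|r|)}
\end{align*}
is an odd, strictly increasing damping function, and
\begin{align*}
\int_0^\infty y_0\,g(y_0)\le\int_0^\infty g(|y_0|)=\int_0^1g'(r)\lambda(r)\d r\le\frac18.
\end{align*}
By~\eqref{eq:scatter}, $\norm{\phi(t,x_0,0)}\ge\frac12$ for all $t$. So the system is not weakly input-to-state stable. $\blacktriangleleft$
\end{ex}

Example~4.4 of~\cite{Sc} needs no assumption on the imaginary spectrum. Our last example shows that this depends on the linear behavior of the damping near $0$, which cannot be replaced by any higher power.

\begin{ex}
Let $q>2$, and set $g(s):=|s|^{q-2}s$ for $|s|\le1$ and $g(s):=s$ otherwise. By a theorem of Salem~\cite{Sa}, there is a probability measure $\mu$ on a compact null set with $\hat\mu\in L^q(\R)$. After a translation, this set lies in $(0,\infty)$. Define $(A,B)$ as in Example~\ref{ex:spec}, so that $A-BB^*$ generates a strongly stable semigroup. For the constant initial state $x_0:=\kappa\in(0,1]$, the right side of~\eqref{eq:scatter} is at most $2\kappa^q\norm{\hat\mu}_q^q$, which is less than $\kappa^2/4$ for small $\kappa$. So there are arbitrarily small initial states whose undisturbed solutions do not tend to $0$. $\blacktriangleleft$
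\end{ex}

\begin{small}
\begin{thebibliography}{99}

\bibitem{ArBa} W. Arendt, C. J. K. Batty: Tauberian theorems and stability of one-parameter semigroups. Trans. Amer. Math. Soc. 306 (1988), 837--852.

\bibitem{Ba} J.-B. Baillon: Quelques propri\'et\'es de convergence asymptotique pour les contractions impaires. C. R. Acad. Sci. Paris S\'er. A 283 (1976), 587--590.

\bibitem{BrBr} H. Br\'ezis, F. E. Browder: Nonlinear ergodic theorems. Bull. Amer. Math. Soc. 82 (1976), 959--961.

\bibitem{BrHa} H. Br\'ezis, A. Haraux: Image d'une somme d'op\'erateurs monotones et applications. Israel J. Math. 23 (1976), 165--186.

\bibitem{CuZw} R. Curtain, H. Zwart: Stabilization of collocated systems by nonlinear boundary control. Systems Control Lett. 96 (2016), 11--14.

\bibitem{DaSl} C. M. Dafermos, M. Slemrod: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. 13 (1973), 97--106.

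\bibitem{Fe} E. Feireisl: Strong decay for wave equations with nonlinear nonmonotone damping. Nonlinear Anal. 21 (1993), 49--63.

\bibitem{FoKaMa} G. W. Ford, M. Kac, P. Mazur: Statistical mechanics of assemblies of coupled oscillators. J. Math. Phys. 6 (1965), 504--515.

\bibitem{Ha} A. Haraux: Remarks on weak stabilization of semilinear wave equations. ESAIM Control Optim. Calc. Var. 6 (2001), 553--560.

\bibitem{HaPa} A. Hastir, L. Paunonen: Well-posedness and stability of infinite-dimensional systems under monotone feedback. arXiv:2503.16092.

\bibitem{JaScVo} B. Jacob, F. L. Schwenninger, L. A. Vorberg: Remarks on input-to-state stability of collocated systems with saturated feedback. arXiv:2001.01636.

\bibitem{KeLo} A. S. Kechris, A. Louveau: Descriptive set theory and the structure of sets of uniqueness. Cambridge University Press, 1987.

\bibitem{LaSe} I. Lasiecka, T. I. Seidman: Strong stability of elastic control systems with dissipative saturating feedback. Systems Control Lett. 48 (2003), 243--252.

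\bibitem{LyVu} Yu. I. Lyubich, Q. P. V\~u: Asymptotic stability of linear differential equations in Banach spaces. Studia Math. 88 (1988), 37--42.

\bibitem{MaAnPr} S. Marx, V. Andrieu, C. Prieur: Cone-bounded feedback laws for $m$-dissipative operators on Hilbert spaces. Math. Control Signals Systems 29 (2017), Art. 18.

\bibitem{MiWi} A. Mironchenko, F. Wirth: Characterizations of input-to-state stability for infinite-dimensional systems. IEEE Trans. Automat. Control 63 (2018). arXiv:1701.08952.

\bibitem{PaSe} L. Paunonen, D. Seifert: Polynomial stability of non-linearly damped contraction semigroups. arXiv:2509.04275.

\bibitem{PiVa} M. Pierre, J. Vancostenoble: Strong decay for one-dimensional wave equations with nonmonotone boundary damping. Control Cybernet. 29 (2000), no. 2.

\bibitem{Sa} R. Salem: On singular monotonic functions whose spectrum has a given Hausdorff dimension. Ark. Mat. 1 (1951), 353--365.

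\bibitem{Sc} J. Schmid: Weak input-to-state stability: characterizations and counterexamples. arXiv preprint, July 2018.

\bibitem{ScZw} J. Schmid, H. Zwart: Stabilization of port-Hamiltonian systems by nonlinear boundary control in the presence of disturbances. arXiv:1804.10598.

\bibitem{Sl89a} M. Slemrod: Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control. Math. Control Signals Systems 2 (1989), 265--285.

\bibitem{Sl89b} M. Slemrod: Weak asymptotic decay via a ``relaxed invariance principle'' for a wave equation with nonlinear, non-monotone damping. Proc. Roy. Soc. Edinburgh Sect. A 113 (1989), 87--97.

\bibitem{SzFo} B. Sz.-Nagy, C. Foia\c{s}: Harmonic analysis of operators on Hilbert space. North-Holland, 1970.

\bibitem{Va} J. Vancostenoble: Strong stabilization (via weak stabilization) of hybrid systems with a nonmonotone feedback. ESAIM Proc. 8 (2000), 151--159.

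\end{thebibliography}
\end{small}

\end{document}
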